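# EXPLICIT TWO-PATH FACETS OF THE DIRECTED GENERAL ROUTING POLYHEDRON

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Asymmetric 2-Path-Bridge (A2PB) inequalities of Ávila, Corberán, Plana, and Sanchis induce facets of the polyhedron of the Directed General Routing Problem. They weight two paths in a fixed ratio, and the coefficients of the arcs between the paths are defined implicitly, by sequential lifting. We introduce a larger family of valid inequalities on the same configurations, in which the ratio varies and every coefficient has a closed form. Provided that a linear number of specified arcs join the two paths, we characterize the members that induce facets. On complete graphs this gives new facets for all lengths of the paths, and exponentially many for some lengths. With no assumption on the arcs between the paths, we also solve the A2PB lifting problem for every lifting order. Finally, for a given configuration, we separate in polynomial time all the valid inequalities that are tight at the solutions traversing one path and serving the other from its ends.

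**Key Words:** Directed General Routing Problem, Stacker Crane Problem, facets, lifting, separation.

## 1 Introduction

The Directed General Routing Problem (DGRP) asks for a cheapest closed walk in a directed graph that contains some prescribed arcs and vertices. It includes the Directed Rural Postman Problem, the graphical version of the Asymmetric Traveling Salesman Problem (ATSP), and the Stacker Crane Problem of Frederickson, Hecht, and Kim [8].

Many facets of routing polyhedra are built on parallel paths. Cornuéjols, Fonlupt, and Naddef [7] introduced the path inequalities for the Graphical Traveling Salesman Problem, and Letchford [9] extended them to the Path-Bridge inequalities for the undirected General Routing Problem. Chopra and Rinaldi [3] and Queyranne and Wang [12] studied symmetric inequalities of this kind on directed graphs. Versions for mixed and windy graphs appear in Corberán, Romero, and Sanchis [6], Corberán, Mejía, and Sanchis [4], and Corberán, Plana, and Sanchis [5].

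The work closest to ours is that of Ávila, Corberán, Plana, and Sanchis [1]. They consider two paths, with $n_1$ and $n_2$ inner nodes, whose common ends are joined by required arcs with an imbalance of one. They give the paths the weights $n_2-1$ and $n_1$ and prove that the resulting A2PB inequalities induce facets [1, Theorem 7]. The arcs between the paths receive their coefficients by sequential lifting (Padberg [11]). A formula is given only for the first of these arcs, and so the algorithm in [1] uses a weaker inequality.

The lifting coefficients of a different family, the cycle inequalities of the ATSP, were analyzed by Balas and Fischetti [2]. The idea of treating all the liftings of an inequality as a polyhedron, which we use, goes back to Zemel [13].

We strengthen the theorem of [1] in three ways. Let $p\le q$ be the numbers of inner nodes of the paths.

- We define the *profile inequalities*, whose coefficients are all explicit. They are always valid, and we determine exactly which of them induce facets when at most $3q-2$ specified arcs are present. The A2PB weight ratios are the ends of the interval $[\frac{p-1}{q},\frac{p}{q-1}]$. Under that condition on the arcs, every fraction of this interval that is at most 1 and has denominator at most $q$ is the weight ratio of a facet (Theorems 1 to 3).
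- We prove that every A2PB inequality is a profile inequality, and we give its coefficients for every lifting order (Theorems 4 and 5).
- For a given configuration, we describe by a linear system of polynomial size all the valid inequalities that are tight at its $p+q+2$ *basic* solutions. They can therefore be separated in polynomial time (Theorems 6 and 7).

Section 2 fixes the notation, Section 3 contains the polyhedral results, and Section 4 deals with separation.

## 2 Problem definition and notation

Let $G=(V,A)$ be a strongly connected directed graph with required arcs $A_R$ and required vertices $V_R$, where $V_R$ contains the ends of the required arcs. The *R-sets* are the vertex sets of the connected components of $(V_R,A_R)$. A *tour* is a closed walk containing all the required arcs and vertices. Deleting one copy of each required arc from a tour leaves a *semitour*, which we identify with its vector $x\in\mathbb Z^A$ of arc multiplicities. Semitours satisfy the symmetry equations

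$$x(\delta^+(i))-x(\delta^-(i))=d_R^-(i)-d_R^+(i),\qquad i\in V,\tag{1}$$

where $d_R^-(i)$ and $d_R^+(i)$ count the required arcs entering and leaving $i$. Their convex hull DGRP($G$) has dimension $|A|-|V|+1$, so (1) describes its affine hull [1]. We write $a^+=\max\{a,0\}$. An inequality $cx\ge c_0$ is *dominated* by $c'x\ge c_0$ if $c\ge c'$.

Consider a partition of $V$ into sets inducing strongly connected subgraphs. Its *configuration graph* $H$ (see Naddef and Rinaldi [10]) is obtained by shrinking each set to a node and merging parallel non-required arcs. Take an inequality on $H$ that is tight at some semitour and has nonnegative coefficients, equal on parallel arcs. It extends to $G$ with coefficient zero inside the sets. By [1, Note 1 and Theorem 1], if it is valid, or facet-inducing, for DGRP($H$), then its extension has the same property for DGRP($G$).

## 3 DGRP Polyhedron

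### Two-path configurations

We use the configurations on which the A2PB inequalities are defined. The set $V$ is partitioned into sets $M_0$, $M_Z$, and $M^i_j$ ($i=1,2$, $1\le j\le n_i$, $n_i\ge2$), with these properties:

- each set induces a strongly connected subgraph;
- each R-set lies in one of the sets $M_0\cup M_Z$, $M_j^i$, and each of these contains an R-set;
- consecutive sets of each path $M_0,M_1^i,\dots,M^i_{n_i},M_Z$ are joined by arcs in both directions;
- the required arcs from $M_0$ to $M_Z$ outnumber those from $M_Z$ to $M_0$ by one.

Put $s=M_Z$ and $t=M_0$. The semitours of $H$ are then exactly the walks from $s$ to $t$ that visit every node. We number the two paths starting from $s$:

$$X=(s,u_1,\dots,u_p,t),\qquad Y=(s,v_1,\dots,v_q,t),\qquad 2\le p\le q.$$

The $u_i$ and $v_k$ are the *inner nodes*. Arcs between consecutive nodes of a path are *path arcs*, and arcs between inner nodes of different paths are *crossing arcs*. No crossing arc is assumed to exist unless we say so.

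For nodes $y,z$ of one path, $y\leadsto z$ is the direct walk from $y$ to $z$ along that path. A *side trip* is a closed walk $s\leadsto z\leadsto s$ or $t\leadsto z\leadsto t$ with $z$ inner. A *basic semitour* traverses one path from $s$ to $t$ and visits the inner nodes of the other by at most two disjoint side trips. Thus it uses all but one of the pairs of opposite path arcs of the second path.

An inequality is in *standard form*, with *weights* $\alpha$ for $X$ and $\beta$ for $Y$, if it reads

$$cx\ \ge\ p\alpha+q\beta$$

and its non-crossing coefficients are as follows. On a path $(s=z_0,z_1,\dots,z_N,t)$ of weight $\omega$,

$$c(z_i,z_j)=(j-i)^+\omega\quad(0\le i,j\le N),\qquad c(z_i,t)=(N-i)\omega,\quad c(t,z_i)=\omega\quad(1\le i\le N).\tag{2}$$

Moreover,

$$c(t,s)=0,\qquad c(s,t)=\max\{(p-1)\alpha,\ (q-1)\beta\}.\tag{3}$$

We use these values whether or not the arcs exist. Each value in (2) is the cost of the corresponding walk $y\leadsto z$. The crossing coefficients are arbitrary and are written

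$$c(u_i,v_l)=\beta+\xi_{il},\qquad c(v_k,u_j)=\alpha+\eta_{kj}.$$

The *slack* of a semitour is its cost minus $p\alpha+q\beta$. A side trip costs $\omega$ for each inner node it visits, so basic semitours have slack zero.

Table 1 lists some further semitours. In it, $\overleftarrow{Y}$ is $Y$ traversed from $t$ to $s$, and the nodes missed by a walk are visited by disjoint side trips. Exchanging the two paths, and the arcs $(u_i,v_l)$ and $(v_k,u_j)$, turns $T_h$ into $T_h^*$. We consider only those semitours whose crossing arcs exist in $H$.

| $h$ | Walk of $T_h$ | Slack of $T_h$ | Slack of $T_h^*$ |
|---|---|---|---|
| 0 | $X,\ \overleftarrow{Y},\ X$ | $p\alpha-(q-1)\beta$ | $q\beta-(p-1)\alpha$ |
| 1 | $s\leadsto u_i\to v_l\leadsto t$ | $\xi_{il}$ | $\eta_{kj}$ |
| 2 | $s\leadsto u_i\to v_l\leadsto v_q\leadsto s,\ X$ | $\xi_{il}+i\alpha-(l-1)\beta$ | $\eta_{kj}+k\beta-(j-1)\alpha$ |
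| 3 | $Y,\ t\leadsto u_1\leadsto u_i\to v_l\leadsto t$ | $\xi_{il}+(q-l+1)\beta-(p-i)\alpha$ | $\eta_{kj}+(p-j+1)\alpha-(q-k)\beta$ |
| 4 | $s\leadsto u_i\to v_l\leadsto v_k\to u_j\leadsto u_{\min\{j,i+1\}}\leadsto t$ | $\xi_{il}+\eta_{kj}-(l-k)^+\beta+(i+1-j)^+\alpha$ | $\xi_{il}+\eta_{kj}-(j-i)^+\alpha+(k+1-l)^+\beta$ |

*Table 1: Semitours with at most two crossing arcs.*

**Lemma 1** *For an inequality in standard form, each arc that is neither a path arc nor a crossing arc is used once by a semitour of slack zero whose other arcs are path arcs.*

**Proof:** An arc covered by (2) can replace the stretch that it skips in a side trip visiting all the inner nodes of its path. For an arc $(t,s)$, take $X,(t,s),Y$. For an arc $(s,t)$, the semitours $(s,t),\overleftarrow X,Y$ and $(s,t),\overleftarrow Y,X$ have slacks $c(s,t)-(p-1)\alpha$ and $c(s,t)-(q-1)\beta$, one of which is zero. ♦

It is convenient to remove the intermediate visits to $s$ and $t$. A *route* is a sequence consisting of $s$, then inner nodes, and then $t$, in which every inner node occurs at least once. A step within one path has cost (2). A *crossing step* from $y$ to $z$ costs

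$$\bar c(y,z)=\min\{c(s,z),\ c(y,t)+c(t,z)\},$$

or $c(y,z)$ if that arc exists and is cheaper. Every route can be *expanded* into a semitour of the same cost, made of path arcs and at most one crossing arc for each crossing step.

A *block* of a route is a maximal run of inner nodes of one path. Let $e,f,m,n$ be the first, last, smallest, and largest index in the block, and call $[m,n]$ its *range*. A route is *normal* if its first inner node is $u_1$ or $v_1$, its last is $u_p$ or $v_q$, and each block has one of the forms

- *direct:* $z_e,\ z_m,z_{m+1},\dots,z_n,\ z_f$;
- *reversed:* $z_e,\ z_n,z_{n-1},\dots,z_m,\ z_f$, with $e>m$ and $f<n$.

The first and last blocks of a normal route are direct.

**Lemma 2** *An inequality in standard form with $\alpha,\beta\ge0$ is valid for DGRP(H) if and only if every normal route has nonnegative slack.*

**Proof:** Necessity follows by expansion. For sufficiency, take a semitour and delete its intermediate visits to $s$ and $t$. Consider a stretch from $y$ to $z$ that becomes one step.

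If $y$ is inner, reaching $t$ within the stretch costs at least $c(y,t)$, because $c(s,t)\ge c(y,t)$. This settles the case $z=t$. It also shows that for inner $z$ the stretch costs at least $\bar c(y,z)$, which is at least the cost of the step. If $y=s$, the stretch costs at least $c(s,z)$, because $c(s,t)+c(t,z)\ge c(s,z)$. So we obtain a route of no greater cost.

The required first and last inner nodes can be inserted at no cost. If in a block some occurrence of $z_m$ is not later than some occurrence of $z_n$, its steps cost at least $(n-m)\omega$, which is the cost of the direct form. Otherwise $e>m$, $f<n$, and its steps cost at least $(n-e+f-m)\omega$, which is the cost of the reversed form. ♦

**Lemma 3** *(a) Suppose that a linear equation or inequality on $H$ is tight at all the basic semitours. After adding a combination of equations (1), its right-hand side and its coefficients on the path arcs are those of the standard form, for some real $\alpha,\beta$.*

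*(b) If it is a valid inequality, not implied by (1) and $x\ge0$, it is then dominated by a valid inequality in standard form with positive weights satisfying*

$$\frac{p-1}{q}\le\frac\beta\alpha\le\frac{p}{q-1}.\tag{4}$$

**Proof:** (a) Comparing basic semitours shows that all pairs of opposite path arcs of $X$ have the same total cost $\alpha$, that those of $Y$ have the same total cost $\beta$, and that $c(X)+q\beta=c(Y)+p\alpha$. The difference between $c$ and (2) on the path arcs is therefore antisymmetric and has equal sums along $X$ and $Y$. Hence it is a difference of node potentials and can be removed using (1).

(b) By Lemma 1, the remaining non-crossing coefficients are at least the values (2) and (3). The semitours $T_0$ and $T_0^*$ show that either $\alpha=\beta=0$, or both weights are positive and satisfy (4). In the first case $T_1$ and $T_1^*$ give $c\ge0$, and the inequality follows from $x\ge0$. In the second case, lower the non-crossing coefficients to (2) and (3). Expanded routes keep their costs, so the result is valid by Lemma 2. ♦

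If $p<q$, then (4) gives $\beta\le\alpha$. If $p=q$, we can obtain this by exchanging the names of the paths. From now on, inequalities in standard form have $0<\beta\le\alpha$.

**Note 1** All inequalities in standard form vanish on a common connected spanning set of arcs, both in $H$ and in $G$. So two of them that are proportional modulo (1) are proportional. In particular, one that induces a facet is not the average of two valid ones that are not proportional to it.

### Profile inequalities

Let $L=(p-1)\alpha$. A *weak profile* is a vector $\theta=(\alpha,\beta,g_0,\dots,g_q)$ with $0<\beta\le\alpha$ and

$$g_0=0,\qquad g_q=L,\qquad 0\le g_k-g_{k-1}\le\beta\quad(1\le k\le q).\tag{5}$$

It is a *profile* if also

$$g_{q-1}-g_1\ \ge\ (q-1)\beta-\alpha.\tag{6}$$

With $d_k=\beta-(g_k-g_{k-1})\ge0$, condition (6) reads $d_2+\dots+d_{q-1}\le\alpha-\beta$. In particular, (5) and (6) imply $\beta\le\alpha$. The *profile inequality* of $\theta$ is the inequality in standard form with

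$$\xi_{il}=\big(g_{l-1}-(i-1)\alpha\big)^+,\qquad \eta_{kj}=\big((j-1)\alpha-g_k\big)^+.\tag{7}$$

One can picture $u_i$ as the point $(i-1)\alpha$ of $[0,L]$, and $v_k$ as the interval $I_k=(g_{k-1},g_k)$, entered at its left end and left at its right end. A crossing arc costs the weight of the path it enters plus the distance it moves to the right.

Given a weak profile and a normal route, let a point travel from $0$ to $L$, moving straight between the following stops, taken in the order of the route:

- $(i-1)\alpha$ for each occurrence of $u_i$;
- $g_{e-1},\ g_{m-1},\ g_n,\ g_f$ for each direct $Y$-block;
- $g_{e-1},\ g_{n-1},\ g_m,\ g_f$ for each reversed $Y$-block.

We count how often the point passes each value. This is a continuous version of the usual summation over the nested cuts of a path inequality. A value in $(0,L)$, other than the $g_k$ and the multiples of $\alpha$, is *single* if it is passed only once. Let $\mu_k$ be the measure of the single values in $I_k$, so that $\mu_k+d_k\le\beta$. For a direct $Y$-block $\sigma$, put $\mu_\sigma=\mu_m+\dots+\mu_n$.

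Let $\mathcal D$ be the set of direct $Y$-blocks that are neither the first nor the last block of the route. Let $r$ be the number of reversed $Y$-blocks, and $K$ the set of indices in the ranges of all the direct $Y$-blocks.

**Lemma 4** *Consider an inequality in standard form that has the weights of a weak profile and whose $\xi,\eta$ are at least the values (7). For every normal route, $\mu_\sigma\le\alpha$ for all $\sigma\in\mathcal D$, and the slack is at least*

$$\sum_{\sigma\in\mathcal D}(\alpha-\mu_\sigma)+r(\alpha+\beta)-\sum_{k\notin K}(\mu_k+d_k).\tag{8}$$

**Proof:** By (5), $0\le g_k\le L$ and $L-(q-k)\beta\le g_k\le k\beta$. Hence $\bar c(y,z)$ is at least the coefficient given by (7), and so is the cost of every crossing step.

It follows that each step not inside a $Y$-block costs at least the distance moved to the right, plus the weight of the path if the step enters a new block. Add this last term $\beta$ to the cost of each $Y$-block. A direct $Y$-block then costs

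$$(n-m+1)\beta=(g_n-g_{m-1})+d_m+\dots+d_n,$$

and a reversed one costs

$$\beta+(n-e)\beta+(f-m)\beta\ \ge\ \beta+(g_{n-1}-g_{e-1})+(g_f-g_m).$$

There are $|\mathcal D|+r+1$ blocks in $X$. If $\Delta$ is the total distance moved to the right, the route therefore costs at least

$$\Delta+(|\mathcal D|+r+1)\alpha+r\beta+\sum_{k\in K}d_k .$$

Almost every value that is not single is passed at least twice to the right, so $\Delta\ge2L-\sum_k\mu_k$. Also $p\alpha+q\beta=2L+\alpha+\sum_kd_k$. Thus the slack is at least

$$|\mathcal D|\alpha-\sum_{k\in K}\mu_k+r(\alpha+\beta)-\sum_{k\notin K}(\mu_k+d_k).$$

A $Y$-block $\sigma$ that is the first block has $\mu_\sigma=0$, since the point later returns to $0$ for $u_1$. One that is the last block has $\mu_\sigma=0$, since the point has already been at $L$ for $u_p$. Hence $\sum_{k\in K}\mu_k\le\sum_{\sigma\in\mathcal D}\mu_\sigma$, which gives (8).

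Finally, let $\sigma\in\mathcal D$ and take two single values in $(g_{m-1},g_n)$. The point lies between them only during $\sigma$. Every multiple of $\alpha$ in $[0,L]$ is a stop of an $X$-block, so none lies between them. Thus $\mu_\sigma\le\alpha$. ♦

Let $E$ be the set of indices $k\notin K$ that are not strictly inside the range of a reversed $Y$-block. Each of them is an end of such a range, so $|E|\le2r$. If $k\notin K\cup E$, then $1<k<q$ and $\mu_k=0$, because the point moves left over $I_k$.

**Theorem 1** *Profile inequalities are valid for DGRP(G).*

**Proof:** By Lemmas 2 and 4, it is enough to show that (8) is nonnegative. If $r=0$, then $K$ contains every index and this is clear. If $r\ge1$, the indices in $E$ contribute at most $2r\beta$ to the last sum. By (6), the others contribute at most $\alpha-\beta$. So (8) is at least $(r-1)(\alpha-\beta)\ge0$. ♦

Consider the following linear equations in $\theta$:

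- (R1) $g_k=(i-1)\alpha$, for $1\le k<q$ and $1\le i\le p$;
- (R2) $g_k=g_{k-1}$, for $1\le k\le q$;
- (R3) $g_k-g_{k-1}=\beta$, for $1\le k\le q$;
- (R4) $g_{q-1}-g_1=(q-1)\beta-\alpha$;
- (R5) $(p-1)\alpha=(q-1)\beta$, included only if $H$ has an arc $(s,t)$.

The *system* of a profile consists of those equations that it satisfies, together with $g_0=0$ and $g_q=(p-1)\alpha$. The profile is *rigid* if its multiples are the only solutions of its system.

The *key arcs* of a profile are $(v_1,u_2)$ and, for $1\le k<q$, the arcs $(u_1,v_{k+1})$, $(v_k,u_p)$, and $(u_i,v_{k+1})$ if $g_k=(i-1)\alpha$. There are at most $3q-2$ of them.

**Theorem 2** *Suppose that $H$ contains the key arcs of a profile $\theta$. The inequality of $\theta$ induces a facet of DGRP(G) if and only if $\theta$ is rigid.*

**Proof:** Let $\theta$ be rigid. It suffices to work in $H$. The face is nonempty, and it is proper because adding a pair of opposite path arcs increases the slack. Let $c'x=c_0'$ hold on the face. Normalize this equation as in Lemma 3(a), obtaining $\alpha',\beta',\xi',\eta'$. Whenever an expression in Table 1 vanishes for $c$, it also vanishes for $c'$. Define

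$$g'_0=0,\qquad g'_k=\xi'_{1,k+1}\quad(1\le k<q),\qquad g_q'=(p-1)\alpha'.$$

We claim that, for all crossing arcs of $H$,

$$\xi'_{i,k+1}=\begin{cases}0&\text{if }g_k\le(i-1)\alpha,\\ g'_k-(i-1)\alpha'&\text{if }g_k\ge(i-1)\alpha,\end{cases}\qquad
\eta'_{kj}=\begin{cases}0&\text{if }g_k\ge(j-1)\alpha,\\ (j-1)\alpha'-g'_k&\text{if }g_k\le(j-1)\alpha.\end{cases}\tag{9}$$

The upper lines follow from $T_1$ and $T_1^*$, and they also settle $k=0$ and $k=q$. If $1\le k<q$ and $(i-1)\alpha\le g_k\le(j-1)\alpha$, then $T_4^*$ with $l=k+1$ has slack zero, so $\xi'_{i,k+1}+\eta'_{kj}=(j-i)\alpha'$. Taking $i=1$ gives the lower line for $\eta'$. Taking $j=p$ then gives the one for $\xi'$.

Next we show that $\theta'=(\alpha',\beta',g')$ solves the system of $\theta$.

- (R1): both lines of (9) apply to the key arc $(u_i,v_{k+1})$.
- (R2): the cases $k=1$ and $k=q$ are instances of (R1). Otherwise use $T_4^*$ with $(v_{k-1},u_p)$ and $(u_1,v_{k+1})$, whose slack is $g_k-g_{k-1}$.
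- (R3): for $1<k<q$, use $T_4^*$ with $(v_k,u_p)$ and $(u_1,v_k)$. For $k=1$, use $T_2^*$ with $(v_1,u_p)$. For $k=q$, use $T_3$ with $(u_1,v_q)$. Each has slack $\beta-g_k+g_{k-1}$.
- (R4): use $T_4$ with $(u_1,v_q)$ and $(v_1,u_2)$. Since $g_1\le\alpha$, its slack is $g_{q-1}-g_1+\alpha-(q-1)\beta$.
- (R5): use the two semitours containing $(s,t)$ in the proof of Lemma 1.

By (9), the slacks listed for (R2) to (R4) have the same expressions for $c'$ in terms of $\theta'$. Hence $\theta'=\lambda\theta$ for some $\lambda$. Then $c'_0=\lambda(p\alpha+q\beta)$, and $c'=\lambda c$ holds on the path arcs, on the crossing arcs by (9), and on the other arcs by Lemma 1. So the face is a facet.

Conversely, let $\theta'$ be a solution of the system that is not a multiple of $\theta$. For small $\varepsilon>0$, both vectors $\theta\pm\varepsilon\theta'$ are profiles. Each coefficient in (3) and (7) is zero or the maximum of two linear functions of the profile, and two such functions that agree at $\theta$ also agree at $\theta'$. Therefore the inequality of $\theta$ is the average of those of $\theta\pm\varepsilon\theta'$. These are not proportional to it, since a profile can be read off from the path arcs and the arcs $(u_1,v_{k+1})$. By Theorem 1 and Note 1, it does not induce a facet. ♦

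**Theorem 3** *Let $0<\beta\le\alpha$ satisfy (4). Put $\epsilon=0$ if $q\beta\le p\alpha$, and $\epsilon=1$ otherwise. Then*

$$g_k=\min\{(k-\epsilon)^+\beta,\ L\}\tag{10}$$

*defines a profile. If $\beta/\alpha$ is a fraction with denominator at most $q$, this profile is rigid, and so it induces a facet of DGRP(G) whenever $H$ contains its key arcs.*

**Proof:** If $\epsilon=0$, then $q\beta\ge L$ by (4). If $\epsilon=1$, then $(q-1)\beta>p\alpha-\beta\ge L$. So (5) holds. Moreover,

$$g_{q-1}-g_1=\min\{(q-2)\beta,\ L-(1-\epsilon)\beta\},$$

and (6) follows from $\beta\le\alpha$ and $(q-\epsilon)\beta\le p\alpha$.

Each $g_k$ either equals $L$ or is reached from $g_0$ by increments $0$ and $\beta$. Hence the system determines $g$ from the weights, and it remains to show that it determines their ratio. Write $\beta/\alpha=a/b$ in lowest terms, with $b\le q$.

Suppose that $a\le p-1$. Then $b+\epsilon\le q$, since $\epsilon=1$ implies $pb<qa$. We have $g_{b+\epsilon}=b\beta$ and $g_{b+\epsilon}=a\alpha$, and both equations follow from the system.

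Suppose that $a\ge p$. Then $a<b$, and (4) forces $a=p$ and $b\in\{q-1,q\}$, that is, $(q-\epsilon)\beta=p\alpha$. In this case $g_1=(1-\epsilon)\beta$, $g_{q-1}=L$, and (R4) all hold, and together they fix the ratio. ♦

**Note 2** The ratios $p/q$ and $(p-1)/(q-1)$ always lie strictly inside (4), whereas the A2PB ratios are its ends (see (11) below). For example, if $p=q=2$ and $\alpha=\beta=1$, the profile (10) gives coefficient 2 to $(u_1,v_2)$ and coefficient 1 to the other crossing arcs, with right-hand side 4.

One ratio can give many facets. Let $q=\kappa p$ with $\kappa$ an integer, $\alpha=\kappa$, and $\beta=1$. Take the first increment of $g$ equal to 0 and the last equal to 1. Choose any $\kappa-1$ of the others to be 0, and let the rest be 1. These $\binom{q-2}{\kappa-1}$ profiles are rigid and have ratio $p/q$. If all the crossing arcs exist, they induce distinct facets by Note 1. For $p=2$ there are at least $2^{q-2}/(q-1)$ of them.

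**Note 3** Let $G=H$ be complete. Then a facet with ratio strictly inside (4) belongs to none of the families in [1], for any choice of configuration. Indeed, the facet determines the numbers $\rho(y,z)=c(y,z)+c(z,y)$ up to a common factor, and they are all positive. This excludes the trivial and connectivity inequalities, and it forces the sets of any configuration to be singletons. The K-C, Honeycomb, and Path-Bridge inequalities are then excluded, because the required arcs are balanced at each of their sets, but not at $s$.

An A2PB configuration must have the same $s$ and $t$. In a valid standard form, consider the pairs containing an inner node. Among them, $\rho$ is smallest exactly on the consecutive pairs of $Y$, and also on those of $X$ if $\alpha=\beta$. So the facet determines the node sets of the paths, and then the ratio of their weights.

### Lifting the Asymmetric 2-Path-Bridge inequalities

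The next lemma uses the standard feasibility argument for difference constraints.

**Lemma 5** *Suppose that an inequality in standard form holds for the semitours of Table 1. Then there is a weak profile with the same weights such that $\xi,\eta$ are at least the values (7) and*

$$d_2+\dots+d_{q-1}\ \le\ \alpha-|p\alpha-q\beta|.$$

**Proof:** We look for a sequence $g$ with increments in $[0,\beta]$ that satisfies the *arc bounds*

$$g_k\ge(j-1)\alpha-\eta_{kj},\qquad g_{l-1}\le(i-1)\alpha+\xi_{il}$$

for the crossing arcs of $H$, and the *fixed bounds*

$$g_0\ge0,\quad g_{q-1}\ge(q-1)\beta-\alpha,\quad g_q\ge L;\qquad g_q\le L,\quad g_0\le0,\quad g_1\le p\alpha-(q-1)\beta.$$

Call two bounds $g_k\ge\lambda$ and $g_h\le\lambda'$ *compatible* if $\lambda\le\lambda'+(k-h)^+\beta$. All such pairs are compatible:

- two arc bounds, by $T_4^*$;
- an upper arc bound and the three fixed lower bounds, by $T_1$, $T_2$, $T_3$, respectively;
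- a lower arc bound and the three fixed upper bounds, by $T_1^*$, $T_2^*$, $T_3^*$, respectively;
- two fixed bounds, because $T_0$ and $T_0^*$ give (4), and the profile (10) satisfies all the fixed bounds by (5) and (6).

Define $g_h$ as the maximum of $\lambda-(k-h)^+\beta$ over all the lower bounds $g_k\ge\lambda$. This sequence has increments in $[0,\beta]$ and satisfies every bound. Since $\xi,\eta\ge0$, they are at least the values (7).

Finally, $d_2+\dots+d_{q-1}=(q-2)\beta-g_{q-1}+g_1$. The fixed bounds show that this is at most $\alpha+(p\alpha-q\beta)$. The inequalities $g_1\le\beta$ and $g_{q-1}\ge L-\beta$ show that it is at most $\alpha-(p\alpha-q\beta)$. ♦

**Theorem 4** *For an inequality in standard form with $|p\alpha-q\beta|\ge\beta$, the following are equivalent:*

*(i) it is valid for DGRP(H);*

*(ii) it holds for the semitours of Table 1;*

*(iii) it is dominated by a profile inequality with the same weights.*

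**Proof:** Clearly (i) implies (ii). Under (ii), the weak profile of Lemma 5 satisfies (6), which gives (iii). Theorem 1, applied to $H$, shows that (iii) implies (i). ♦

In our notation, an A2PB inequality is an inequality in standard form with

$$(\alpha,\beta)=\begin{cases}(q,\ p-1)&\text{if }n_1\ge n_2\quad(X\text{ is path 2}),\\ (q-1,\ p)&\text{if }n_1<n_2\quad(X\text{ is path 1}).\end{cases}\tag{11}$$

Its crossing arcs are added one at a time, each with the least coefficient that preserves validity. In [1], the coefficients within a path are defined as shortest path lengths in the skeleton. They agree with (2), since a shorter path would give a semitour of negative slack by Lemma 1.

**Theorem 5** *(a) In any lifting order, each crossing arc receives the least coefficient that makes nonnegative all the expressions of Table 1 involving only this arc and earlier ones. The resulting A2PB inequality is a profile inequality.*

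*(b) If $n_1\ge n_2-1$, the result does not depend on the order and is given by (7) and (10).*

*(c) Suppose that $H$ contains all the crossing arcs. Then the A2PB inequalities are exactly the inequalities of the rigid profiles with weights (11). If $n_1<n_2-1$, there is more than one.*

**Proof:** (a) Both pairs in (11) satisfy $|p\alpha-q\beta|\ge\beta$. Apply Theorem 4 to the graph containing the arcs added so far. At the end no coefficient can be lowered, so the inequality equals the profile inequality that dominates it.

(b) If $n_1\ge n_2$, then $q\beta=L$ and all the increments equal $\beta$. If $n_1<n_2$, then (6) says that $g_1=0$ and $g_{q-1}=L$. When $n_1=n_2-1$ we have $L=(q-2)\beta$, which fixes the other increments. In both cases the profile is unique.

(c) An A2PB inequality induces a facet [1, Theorem 7], so its profile is rigid by Theorem 2.

Conversely, take the inequality of a rigid profile with weights (11). Form a bipartite graph on the crossing arcs, joining two arcs if their semitour $T_4$ or $T_4^*$ has slack zero. Call an arc a *root* if one of its semitours in rows 1 to 3 of Table 1 has slack zero. Every component contains a root. Otherwise we could add $\varepsilon$ to its values $\xi$ and subtract $\varepsilon$ from its values $\eta$. By Theorem 4 this would preserve validity for small $\varepsilon$ of either sign, contradicting Note 1.

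Lift the roots first, and each other arc after one of its neighbors. By (a) and induction, every arc receives its coefficient in the given inequality.

If $n_1<n_2-1$, the profiles with weights (11) correspond to $q-2\ge2$ increments in $[0,\beta]$ with sum $L$, where $0<L<(q-2)\beta$. They form a polytope with more than one vertex. Each vertex is rigid, since $g_1=0$, $g_{q-1}=L$, and (R4) fix the ratio. ♦

Thus each lifting coefficient is computed with a number of operations linear in the number of earlier arcs. For the first arc we recover the values in [1], except that there the indices $r$ and $k$ appear interchanged in the formula for an arc from path 1 to path 2.

### The remaining weights

The hypothesis of Theorem 4 cannot be dropped. Let $p=q=5$ and $\alpha=\beta=1$, with just three crossing arcs and $\xi_{23}=\xi_{34}=0$, $\eta_{15}=3$. All the slacks in Table 1 are nonnegative, but the semitour $s,u_1,u_2,v_3,v_2,v_1,u_5,u_4,u_3,v_4,v_5,t$ costs $9<10$. However, four crossing arcs are always enough.

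**Theorem 6** *From $H$ one can construct in polynomial time a family $\mathcal F$ of semitours, each made of path arcs and at most four crossing arcs, such that an inequality in standard form is valid for DGRP(H) if and only if it holds for $\mathcal F$.*

**Proof:** Call an occurrence of $u_i$ in a route a *split* if, for some $k\in\{0,\dots,q\}$,

- all earlier inner nodes belong to $\{u_1,\dots,u_i,v_1,\dots,v_k\}$, and
- all later inner nodes belong to $\{u_i,\dots,u_p,v_{k+1},\dots,v_q\}$.

For such a split, let $P$ be the side trip from $s$ visiting $v_1,\dots,v_k$, followed by $s\leadsto u_i$. Let $Q$ be $u_i\leadsto t$, followed by the side trip from $t$ visiting $v_{k+1},\dots,v_q$. Then $PQ$ is a basic semitour. Splits at nodes of $Y$ are defined symmetrically.

Cut a normal route at all its splits, and expand the pieces into walks $S_0,\dots,S_J$. Let $P_h,Q_h$ be the walks of the $h$-th split, with $P_0$ and $Q_{J+1}$ empty. Each walk $P_hS_hQ_{h+1}$ visits every node, so it is a semitour. The slacks of these semitours add up to the slack of the route.

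A piece with at most four crossing steps meets at most five blocks. Its semitour is therefore described by a bounded number of indices and by one of three expansions for each crossing step. We enumerate these descriptions and keep those that give semitours. Together with Table 1, they form $\mathcal F$.

Suppose that an inequality holds for $\mathcal F$ but some normal route has negative slack. We show that every piece of this route has at most four crossing steps, which is a contradiction. By Lemma 2, this proves the theorem.

Take the weak profile of Lemma 5, for which $d_2+\dots+d_{q-1}\le\alpha$. Expression (8) is negative, so $r\ge1$. Put $\nu_1=\nu_q=\beta$, and $\nu_k=\mu_k$ for $1<k<q$. The last sum in (8) is at most $\alpha+\sum_{k\in E}\nu_k$, and therefore

$$\sum_{\sigma\in\mathcal D}(\alpha-\mu_\sigma)+(r-1)(\alpha-\beta)+\Big(2r\beta-\sum_{k\in E}\nu_k\Big)<\beta.$$

All the terms on the left are nonnegative, and each $\nu_k\le\beta$. Consequently:

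1. $\mu_\sigma>0$ for every $\sigma\in\mathcal D$;
2. $|E|=2r$, and $\nu_k>0$ for every $k\in E$;
3. if $r\ge2$, then $\nu_k+\nu_{k'}>\alpha$ for distinct $k,k'\in E$.

Observe that if $\tau\in I_k$ is single, all the stops before its passage are below $\tau$ and all the later ones are above it. So $Y$-blocks before the passage have indices at most $k$, and those after it have indices at least $k$.

*Every block $\sigma\in\mathcal D$ contains a split.* By 1, there is a single value in some $I_k$ with $m\le k\le n$. The observation on the stops also gives $e\le k\le f$. Hence the occurrence of $v_k$ in the run $v_m,\dots,v_n$ is a split.

*An $X$-block between two reversed $Y$-blocks contains a split.* Let their ranges be $[m,n]$ and $[m',n']$, in this order. By 2, the four ends are distinct members of $E$, so the ranges are disjoint. If $n'<m$, the point would move left over $I_m$, with $1<m<q$. This would give $\nu_m=0$, against 2. So $1<n<m'<q$.

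Both $I_n$ and $I_{m'}$ contain single values. These are passed between the two $Y$-blocks, since the first ends at a stop at most $g_{n-1}$ and the second starts at a stop at least $g_{m'}$. By the observation, the earlier nodes of $Y$ have indices at most $n$ and the later ones at least $m'$. Hence $m'=n+1$.

By 3, the single values of $I_n\cup I_{n+1}$ have measure greater than $\alpha$, and they lie in an interval of length at most $2\alpha$. They must therefore meet two adjacent intervals $((j-2)\alpha,(j-1)\alpha)$ and $((j-1)\alpha,j\alpha)$. Every occurrence of $u_j$ then lies in the given $X$-block and is a split.

Five consecutive crossing steps enclose two successive $Y$-blocks and the $X$-block between them. So they enclose a split, as required. ♦

## 4 Separation algorithms

Suppose that a two-path configuration is given. Let $x^*\ge0$ be a rational vector on $H$ satisfying (1), such as the one obtained by shrinking the solution of a linear relaxation.

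**Theorem 7** *For a given two-path configuration, the following can be done in polynomial time.*

*(a) Find a rigid profile whose inequality has the least slack at $x^*$ among all the profiles with $\alpha=1$.*

*(b) Find an inequality that is valid for DGRP(H), tight at all the basic semitours, and violated by $x^*$, or show that there is none.*

**Proof:** (a) The profiles with $\alpha=1$ form the polytope defined by (5) and (6). Since $x^*\ge0$, the slack is a linear function plus a nonnegative combination of the maxima in (3) and (7). It is minimized by a linear program with $O(pq)$ variables and constraints. The hyperplanes (R1) and (R5) divide the polytope into cells on which the slack is linear. A second linear program finds an optimal vertex of a cell containing the minimizer. This vertex is determined by its system and $\alpha=1$, so it is rigid.

(b) By Lemma 3, it is enough to consider standard forms with $\alpha=1$, trying both namings of the paths if $p=q$. Take as variables $\beta\le1$, $\xi$, $\eta$, and a variable for $c(s,t)$ bounded below by the two terms in (3). By Theorem 6, validity is expressed by polynomially many linear constraints. Minimize the slack at $x^*$ subject to them. The minimum exists because $\xi,\eta\ge0$, and it is negative exactly when a violated inequality exists. ♦

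If $H$ contains its key arcs, the inequality found in (a) induces a facet. By Theorem 5, it is at least as violated as the A2PB inequality of every lifting order, when both are scaled to $\alpha=1$.

## 5 Conclusions

The A2PB inequalities are the cases of extreme weight ratio in a larger, explicit family. Their lifting coefficients follow from semitours with at most two crossing arcs. When the key arcs are present, the facets in the larger family are exactly those given by rigid profiles, and the intermediate ratios give facets that are not A2PB inequalities.

Two questions remain. For $|p\alpha-q\beta|<\beta$, Theorem 6 describes the valid inequalities in standard form, but we have no closed formula for all the facets among them. In addition, our separation algorithms take the configuration as input. We have not studied how to choose it, nor tested the new inequalities in a branch-and-cut algorithm.

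## References

[1] T. Ávila, Á. Corberán, I. Plana, and J.M. Sanchis. The stacker crane problem and the directed general routing problem. *Networks*, 65:43–55, 2015. We refer to the preprint of October 23, 2014.

[2] E. Balas and M. Fischetti. Lifted cycle inequalities for the asymmetric traveling salesman problem. *Mathematics of Operations Research*, 24:273–292, 1999.

[3] S. Chopra and G. Rinaldi. The graphical asymmetric traveling salesman polyhedron: Symmetric inequalities. *SIAM Journal on Discrete Mathematics*, 9:602–624, 1996.

[4] Á. Corberán, G. Mejía, and J.M. Sanchis. New results on the mixed general routing problem. *Operations Research*, 53:363–376, 2005.

[5] Á. Corberán, I. Plana, and J.M. Sanchis. The windy general routing polyhedron: A global view of many known arc routing polyhedra. *SIAM Journal on Discrete Mathematics*, 22:606–628, 2008.

[6] Á. Corberán, A. Romero, and J.M. Sanchis. The mixed general routing polyhedron. *Mathematical Programming*, 96:103–137, 2003.

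[7] G. Cornuéjols, J. Fonlupt, and D. Naddef. The traveling salesman problem on a graph and some related integer polyhedra. *Mathematical Programming*, 33:1–27, 1985.

[8] G.N. Frederickson, M.S. Hecht, and C.E. Kim. Approximation algorithms for some routing problems. *SIAM Journal on Computing*, 7:178–193, 1978.

[9] A.N. Letchford. New inequalities for the general routing problem. *European Journal of Operational Research*, 96:317–322, 1997.

[10] D. Naddef and G. Rinaldi. The symmetric traveling salesman polytope and its graphical relaxation: Composition of valid inequalities. *Mathematical Programming*, 51:359–400, 1991.

[11] M.W. Padberg. On the facial structure of set packing polyhedra. *Mathematical Programming*, 5:199–215, 1973.

[12] M. Queyranne and Y. Wang. Symmetric inequalities and their composition for asymmetric travelling salesman polytopes. *Mathematics of Operations Research*, 20:838–863, 1995.

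[13] E. Zemel. Lifting the facets of zero-one polytopes. *Mathematical Programming*, 15:268–277, 1978.
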